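# The exact order of the number of linear regions of deep maxout networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every input dimension and every sequence of layer widths, how the maximal number of linear regions of a deep maxout network grows with the rank $k$ of its units. It is $\Theta(k^E)$, where the integer $E$ is given by an explicit recursion. Matching bounds were known for layers at least twice as wide as the input. For layers as wide as the input, the known exponents differed by a factor of about two. We also consider ReLU networks of constant width with $N$ neurons, for which we raise the lower bound on the number of regions from about $1.587^N$ to about $1.626^N$.

## 1. Introduction and Main Results

A network with piecewise linear units divides its input space into regions on which it is affine. The largest possible number of these regions is a standard measure of the expressive power of an architecture, and it underlies several separations between deep and shallow networks.

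This paper is mainly about maxout networks (Goodfellow et al., 2013), whose units compute the maximum of $k$ affine functions. Consider $n_0$ inputs and $L$ layers of widths $n_1,\dots,n_L$. For layers of width $n_0$, Montúfar et al. (2014) constructed a network with $k^{L-1+n_0}$ regions, whereas counting activation patterns allows $k^{Ln_0}$.

Montúfar, Ren and Zhang (2022) solved the case of one layer. For deep networks they proved an upper bound whose degree in $k$ is
$$\sum_{l=1}^L\min(n_0,\dots,n_l).\tag{1}$$
Their construction spends two units per layer on each input coordinate. It reaches this degree when the first $L-1$ layers have at least $2n_0$ units. For layers of width $n_0$ it gives only $L\lfloor n_0/2\rfloor$. To our knowledge, the correct exponent for narrow layers has remained open. Appendix A reviews the earlier work and the origin of the tools we use.

### 1.1 Main Results

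Our contributions are the following.

1. We define an integer $E$ for each architecture, and we construct a network with at least $k^E$ linear regions (Theorem 1). Some of its folds are begun in one layer and finished in a later one.

2. We prove that every network of that architecture has $O(k^E)$ regions (Theorem 2). This settles the order of growth in $k$ for all architectures.

3. We give $E$ in closed form for constant width $w$ (Corollary 3). If $n_0=w$ is even, the answer is $\Theta(k^{(L+1)w/2})$, against the exponent $Lw$ in (1). We also show that the width $2n_0$ is necessary for the exponent $Ln_0$.

4. We construct ReLU networks of width $w$ and input dimension $n_0\ge w/2$ with at least $7^{L\lfloor w/4\rfloor}$ regions (Theorem 4). The best earlier rate that we know of, for any input dimension, is $4^{L\lfloor w/3\rfloor}$ (Serra et al., 2018, Proposition 17). We do not determine the optimal base for ReLU networks.

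## 2. Maxout networks, Polyhedra, and the exponent of an architecture

### 2.1 Maxout networks and polyhedra

An *architecture* is a sequence $\mathbf n=(n_0,\dots,n_L)$ of positive integers. It has $N=n_1+\dots+n_L$ units. For a rank $k\ge2$, layer $l$ is a map $f_l:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ with coordinates
$$f_{l,i}(z)=\max_{1\le r\le k}g_{l,i,r}(z).$$
The affine functions $g_{l,i,r}$ are the *pieces* of unit $(l,i)$. We write $h_0(x)=x$ and $h_l=f_l\circ h_{l-1}$. The output is a real affine function of $h_L$.

A *linear region* is a maximal connected open set on which the output is affine. We denote by $R_k(\mathbf n)$ the largest number of linear regions over all weights and biases. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\mathbf n$.

A *pattern* $\sigma$ selects one piece $\sigma(l,i)$ of each unit. Replacing each maximum by the selected piece turns $h_l$ into an affine map $h_l^\sigma$. The restriction of $\sigma$ to the layers after $l$ is $\sigma_{>l}$.

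We use the following form of the Upper Bound Theorem (McMullen, 1970; see also Seidel, 1995).

**Upper Bound Theorem.** *A polyhedron defined by $K\ge1$ linear inequalities in an affine space of dimension $m$ has at most $c_mK^{\lfloor m/2\rfloor}$ faces, where $c_m$ depends only on $m$.*

### 2.2 The exponent of an architecture

**Definition 1.** A *profile* is a sequence of integers $d_0\ge d_1\ge\dots\ge d_L=0$ with $d_l\le n_l$ for all $l$. Put $t_l=d_{l-1}-d_l$. The profile is *admissible* if $t_l\le n_l$ for all $l\ge1$. A layer $l\ge1$ is *full* if $d_l=n_l$.

**Definition 2.** The *values* of a profile are $v_0=0$ and
$$v_l=\min\Big\{\lfloor v_{l-1}\rfloor+d_{l-1},\ \ v_{l-1}+\frac{n_l+t_l}{2}\Big\},\tag{2}$$
where the minimum is rounded down to an integer if layer $l$ is full. The *exponent* $E(\mathbf n)$ is the largest $v_L$ over all admissible profiles.

All values lie in $\frac12\mathbb Z$. For an admissible profile, the first term of (2) is the minimum when $l=L$, so $E(\mathbf n)$ is an integer. Since (2) is nondecreasing in $v_{l-1}$, dynamic programming computes $E(\mathbf n)$ with a number of operations proportional to $\sum_l n_{l-1}n_l$.

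One should think of $d_l$ as the number of input coordinates still in use after layer $l$, and of $v_l$ as the number of factors $k$ gained so far.

## 3. Matching bounds for maxout networks

### 3.1 Folding across layers

Let $q=2k-1$ and $s^+=\max(s,0)$. Define
$$G(\xi)=q\xi+2\sum_{j=1}^{k-1}(q\xi-2j)^+,\qquad H(\xi)=2\sum_{j=1}^{k-1}(q\xi-2j+1)^+.$$
Both functions are convex with $k$ pieces, so each is one maxout unit. Their difference $T=G-H$ is a triangle wave. It maps each of the $q$ *laps* $(j/q,(j+1)/q)$, $0\le j<q$, affinely onto $(0,1)$. To *fold* a coordinate is to apply $T$ to it.

**Theorem 1.** *For every admissible profile,*
$$R_k(\mathbf n)\ge k^{d_0}(2k-1)^{v_L-d_0}\ge k^{v_L}.$$
*In particular, $R_k(\mathbf n)\ge k^{E(\mathbf n)}$.*

**Sketch of proof** A fold costs two units and multiplies the number of regions by $2k-1$. A coordinate that is about to be discarded gives a factor $k$ with one unit. The two units of a fold may lie in different layers if there is room to transmit $H(\xi)$ between them. A half-integer value $v_l$ records such an unfinished fold. Transmission does not occupy a unit, because a large linear term can be added to all the pieces of a unit without changing which one is maximal. Appendix B.1 gives the full proof. ∎

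**Example 1.** Take $\mathbf n=(2,3,3,2)$ and the profile $(2,2,2,0)$, whose values are $0,\frac32,3,5$. For a small $\varepsilon>0$, the first layer computes
$$G(x_1)+x_2/\varepsilon,\qquad H(x_1)+x_2/\varepsilon,\qquad H(x_2).$$
Linear combinations of these outputs give $T(x_1)$, $x_2'=x_2+\varepsilon H(x_1)$ and $H(x_2)$. The second layer folds $T(x_1)$ with two units. Its third unit computes $G(x_2')-H(x_2)$, which is close to $T(x_2)$. The last layer applies $G$ to both coordinates. This yields $k^2(2k-1)^3$ regions.

### 3.2 Counting faces of a lifted polyhedron

**Theorem 2.** *For every architecture, $R_k(\mathbf n)=O(k^{E(\mathbf n)})$. Hence $R_k(\mathbf n)=\Theta(k^{E(\mathbf n)})$.*

**Sketch of proof** Introduce a variable $z_{l,i}$ for each unit and impose $z_{l,i}\ge g_{l,i,r}(z_{l-1})$ for all $r$. This defines a polyhedron with $kN$ inequalities in dimension $n_0+N$. Although the network need not be convex, the graph of $(h_1,\dots,h_L)$ is a union of faces of this polyhedron. There are therefore $O(k^{\lfloor(n_0+N)/2\rfloor})$ regions, which already shows that Example 1 has the optimal order.

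To reach $E(\mathbf n)$ in general, we choose one vertex of each region and read a profile from the layers in which its ties occur. We then apply the same argument to blocks of consecutive layers. A block ends at a full layer, or where the first term of (2) is the minimum. An induction on the depth removes the profiles that are not admissible. Appendix B.2 gives the full proof. ∎

### 3.3 Explicit exponents

**Corollary 3.** *(i) We have $E(\mathbf n)=Ln_0$ if and only if $n_l\ge2n_0$ for $1\le l<L$ and $n_L\ge n_0$.*

*(ii) Let $n_1=\dots=n_L=w\ge2$ and $L\ge3$, and put $m=\min(n_0,2w)$. Then*
$$E(\mathbf n)=\begin{cases}
Ln_0& n_0\le w/2,\\
n_0+\lfloor (L-1)w/2\rfloor& w/2<n_0<w,\\
\lfloor (Lw+m)/2\rfloor& n_0\ge w,\ w\text{ even},\\
\lfloor (Lw+m-1)/2\rfloor& n_0\ge w,\ w\text{ odd}.
\end{cases}$$

The proof is in Appendix B.3. Once $n_0\ge w/2$, each further layer adds $w/2$ to the exponent on average, however large the input dimension is.

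## 4. A two-dimensional fold for ReLU networks

The earlier construction for ReLU networks folds each coordinate separately, with three neurons for four laps. Folding two coordinates together is more efficient.

**Theorem 4.** *If $n_0\ge2\lfloor w/4\rfloor$, some ReLU network with $n_0$ inputs and $L$ hidden layers of width $w$ has at least $7^{L\lfloor w/4\rfloor}$ linear regions.*

**Proof** We may assume $w\ge4$. For $(p,q)\in\mathbb R^2$, put $r=3p+3q-28$ and $s=p+2q-14$. Four neurons compute
$$\Phi(p,q)=\big(2p^++2q^+-r^+-16,\ \ p^++5q^+-24s^+-16\big).$$
This map vanishes at the following seven points.

| $p$ | $q$ | $r$ | $s$ | $\det D\Phi$ |
|---|---|---|---|---|
| $6$ | $2$ | $-4$ | $-4$ | $8$ |
| $11$ | $1$ | $8$ | $-1$ | $-4$ |
| $16$ | $-4/3$ | $16$ | $-2/3$ | $3$ |
| $-1$ | $8$ | $-7$ | $1$ | $48$ |
| $6/5$ | $34/5$ | $-4$ | $4/5$ | $-40$ |
| $49/5$ | $11/5$ | $8$ | $1/5$ | $20$ |
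| $128/7$ | $-44/21$ | $144/7$ | $2/21$ | $-21$ |

The seven sign vectors are distinct and the Jacobians are invertible. Let $B$ be an open disk containing these points. For large $\lambda$, the map $\lambda\Phi$ sends seven open subsets of $B$, one for each sign vector, affinely onto $B$.

Place $\lfloor w/4\rfloor$ copies of $\lambda\Phi$ side by side in every layer, absorbing their affine output maps into the next layer. Make the spare neurons strictly inactive. We obtain $7^{L\lfloor w/4\rfloor}$ inputs with distinct activation patterns and no zero pre-activation. Each pattern has an active neuron in every layer. All of this persists under small changes of the parameters.

For a fixed pattern, the gradient of the output is a polynomial in the weights, with one monomial for each path of active neurons. It involves the incoming weights of a neuron exactly when that neuron is active. Our patterns thus have distinct polynomials. After a small generic perturbation their gradients are distinct, so the inputs lie in distinct linear regions. ∎

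The number of regions grows by a factor $7^{1/4}>1.626$ per neuron, compared with $4^{1/3}<1.588$ before.

## Appendix A. Earlier results on counting linear regions

Lower bounds for deep networks come from composing maps that identify many regions. This idea appears in Montúfar et al. (2014), and Telgarsky (2016) used compositions of triangle waves to separate depths. Serra et al. (2018) improved the ReLU wave and obtained the exact maximum for one input and widths at least three.

Upper bounds usually multiply estimates for single layers while tracking the dimension of the image. Serra et al. (2018) did this for ReLU and maxout networks, and Hinz (2021) refined the ReLU estimates. Su and Liu (2026) treat piecewise linear Kolmogorov–Arnold networks. Huchette et al. (2023) survey the subject.

The closest work is Montúfar, Ren and Zhang (2022). They relate one maxout layer to a Minkowski sum and prove that its maximal number of regions is $\sum_{j\le n_0}\binom{n_1}{j}(k-1)^j$. The bound (1) follows by multiplying over the layers. We take from them the fold built from two maxout units. Our construction adds folds that span several layers, and units that transmit one coordinate while acting on another. Transmitting values through narrow layers by rescaling is familiar from Kidger and Lyons (2020).

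Replacing maxima by inequalities is standard. Hertrich and Loho (2024) use it to relate network size to extension complexity. Our upper bound counts the faces of such a lift over several layers at once. The resulting rate of one factor $k$ for every two variables parallels the deformed products of polygons of Amenta and Ziegler (1999).

## Appendix B. Deferred proofs

### B.1 Proof of Theorem 1: a network with $k^{v_L}$ regions

**Lemma 5.** *Let $f$ be a layer of $n$ maxout units. Let $C$ and $U$ be matrices with at most $n$ rows in total, the rows of $C$ being linearly independent. For each $\varepsilon>0$ there are a linear map $J_\varepsilon$ and a matrix $B_\varepsilon$ such that*
$$B_\varepsilon\big(f(\xi)+J_\varepsilon\xi\big)\longrightarrow\big(Cf(\xi),\,U\xi\big)$$
*locally uniformly as $\varepsilon\to0$.*

**Proof** Add zero rows to $U$ until there are $n$ rows in total. Complete $C$ by further rows $C'$ to an invertible matrix $Q$. Put $J_\varepsilon\xi=\varepsilon^{-1}Q^{-1}(0,U\xi)$. Then
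$$C(f+J_\varepsilon)=Cf,\qquad \varepsilon C'(f+J_\varepsilon)=U+\varepsilon C'f.$$
Discarding the added rows gives $B_\varepsilon$. ∎

The map $f+J_\varepsilon$ is again a maxout layer of rank $k$, with the same maximizing pieces as $f$. The matrix $B_\varepsilon$ can be absorbed into the next layer.

**Proof** (of Theorem 1) We first build an ideal network from layers of the form $\xi\mapsto(Cf(\xi),U\xi)$. It starts with $d_0$ input coordinates in $(0,1)$, which we call live. In each layer, every live coordinate undergoes one of these operations.

| Operation | Input | Units | Output |
|---|---|---|---|
| carry | $\xi$ | none | $\xi$ |
| fold | $\xi$ | $G(\xi),\ H(\xi)$ | $T(\xi)$ |
| open | $\xi$ | $H(\xi)$ | $\xi$ and $\eta=H(\xi)$ |
| hold | $\xi,\eta$ | none | $\xi,\eta$ |
| close | $\xi,\eta$ | $G(\xi)-\eta$ | $T(\xi)$ |
| end | $\xi$ | $G(\xi)$ | nothing |

An open fold may also be abandoned by discarding $\eta$. Unused units are set to zero. The nonlinear outputs use disjoint sets of units, so Lemma 5 applies whenever layer $l$ has at most $n_l$ units and at most $n_l$ outputs.

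We maintain three properties after layer $l$:

- There are $d_l$ live coordinates.
- The number of ends and completed folds so far is $\lfloor v_l\rfloor$.
- One fold is open if $v_l\notin\mathbb Z$, and none otherwise.

Layer $l$ ends $t_l$ coordinates. This leaves $u=n_l-t_l\ge0$ units.

Suppose that $u\ge2d_l$. Abandon any open fold, and fold all $d_l$ surviving coordinates. The count becomes $\lfloor v_{l-1}\rfloor+d_{l-1}$. This equals $v_l$, because $(n_l+t_l)/2\ge d_{l-1}$.

Suppose instead that $u\le2d_l-1$. Then $(n_l+t_l)/2=t_l+u/2\le d_{l-1}-\frac12$, so the second term of (2) is the minimum. Let $c\in\{0,1\}$ be the number of open folds. If $c=1$, keep that coordinate alive, and close its fold if $u\ge1$ or hold it if $u=0$. Use the remaining units in pairs to fold other surviving coordinates. If one unit is left, open a fold with it. These operations involve $\lceil(c+u)/2\rceil\le d_l$ coordinates, and the rest are carried. They complete $\lfloor(c+u)/2\rfloor$ folds and leave one open exactly when $c+u$ is odd. If layer $l$ is full, abandon that fold, which corresponds to the rounding in (2). There are then at most $n_l$ outputs, and the three properties hold.

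In total there are $d_0$ ends and $v_L-d_0$ completed folds. Since $T$ maps every lap onto $(0,1)$, we can prescribe a lap for each completed fold and a piece of $G$ for each end. This gives $k^{d_0}(2k-1)^{v_L-d_0}$ inputs. At each of them, the units of the ends and completed folds have unique maximizing pieces, and the lists of these pieces are distinct.

Apply Lemma 5 to every layer with a small $\varepsilon$. The resulting maxout network has the same lists on neighborhoods of these inputs, and so does every network with nearby parameters.

Under a pattern $\sigma$, the gradient of the output is a polynomial in the weights. It involves the weights of $g_{l,i,r}$ exactly when $r=\sigma(l,i)$. For generic nearby weights, distinct patterns therefore have distinct gradients. Each of our neighborhoods contains an open set on which a single pattern is maximal, and these patterns are distinct. The open sets thus lie in distinct linear regions. ∎

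### B.2 Proof of Theorem 2: at most $O(k^{E(\mathbf n)})$ regions

#### B.2.1 Generic networks and anchors

For a pattern $\sigma$, the *constraints of layer $l$* are the affine functions
$$\big(g_{l,i,\sigma(l,i)}-g_{l,i,r}\big)\circ h^\sigma_{l-1},\qquad r\ne\sigma(l,i).$$
The *cell* of $\sigma$ is the polyhedron on which they are all nonnegative. It is the set of inputs at which every selected piece is maximal, and $h_l=h_l^\sigma$ there. Given an integer $M\ge1$, we regard the functions $M\pm x_j$ as constraints of layer $0$.

We call a network *generic* if two conditions hold. First, for every $\sigma$ and $M$, any set of constraints with a common zero in $\mathbb R^{n_0}$ has linearly independent gradients. Second, the same is true of each *tail*, the network of architecture $(n_l,\dots,n_L)$ formed by the layers after $l$.

For any weights, almost all biases give a generic network. Indeed, for a fixed $\sigma$, the bias of an unselected piece shifts its own constraint and no other. A linear dependence among gradients that involves this constraint therefore allows a common zero for at most one value of that bias. A dependence within layer $0$ involves opposite facets of a cube, which do not meet.

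It suffices to count the nonempty cells of generic networks. To see this, take any network and choose an open ball in each linear region. Choose it so that all the functions $g_{l,i,r}\circ h_{l-1}$ are affine on it, and any two from the same unit agree everywhere or nowhere on it. Perturb the biases slightly to make the network generic. The center of each ball now lies in the cell of some pattern, and this pattern was maximal on the whole ball in the original network. If two balls receive the same pattern, they lie in one convex cell of the original network, and hence in one linear region.

We prove by induction on $L$ that a generic network has $O(k^{E(\mathbf n)})$ nonempty cells. Choose $M$ so that all of them meet the cube $[-M,M]^{n_0}$.

For a pattern $\sigma$ with nonempty cell, let the *anchor* $x_\sigma$ be the point of the cell, inside the cube, that minimizes
$$\big(h_{L-1}(x),\,h_{L-2}(x),\,\dots,\,h_0(x)\big)$$
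in lexicographic order. It is a vertex, so exactly $n_0$ constraints vanish there. Let $d_l$ be the number of those that belong to layers after $l$. Let $X_l$ be the common zero set of those that belong to layers $0,\dots,l$, and put $Y_l=h_l^\sigma(X_l)$.

The affine space $X_l$ has dimension $d_l$. The $d_l$ later constraints are coordinates on $X_l$, and they factor through $h_l^\sigma$. Hence $\dim Y_l=d_l\le n_l$. So $(d_l)$ is a profile, although it need not be admissible.

There are $O(1)$ possibilities for the profile and for $Y_0$. From now on we fix both and count the corresponding patterns.

The *record* of layer $l$ consists of its selected pieces and the indices of its constraints that vanish at $x_\sigma$. The space $Y_l$ is determined by $Y_{l-1}$ and this record: impose the listed ties on $Y_{l-1}$ and apply the selected pieces.

**Lemma 6.** *If layer $l$ is full, then $Y_l=\mathbb R^{n_l}$, and $h_l(x_\sigma)$ is determined by $\sigma_{>l}$.*

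**Proof** The first claim follows from $\dim Y_l=n_l$. Note that $l<L$. Let $\Omega\subset\mathbb R^{n_l}$ be the cell of $\sigma_{>l}$ in the tail. On $\Omega$, the vector $(h_{L-1},\dots,h_l)$ is an injective affine function of $z=h_l$. We show that $z^*=h_l(x_\sigma)$ is its lexicographic minimizer, which is unique.

Otherwise, by convexity, there are points $z\in\Omega$ arbitrarily close to $z^*$ with a smaller value. Since $h_l^\sigma$ is a bijection from $X_l$ to $\mathbb R^{n_l}$, we have $z=h_l^\sigma(x)$ for some $x\in X_l$ close to $x_\sigma$. The constraints of layers $0,\dots,l$ that vanish at $x_\sigma$ also vanish at $x$, and the others remain positive. The later constraints hold because $z\in\Omega$. This contradicts the choice of $x_\sigma$. ∎

#### B.2.2 Counting over a block of layers

**Lemma 7.** *Let $1\le a\le b\le L$ and $m=d_{a-1}+n_a+\dots+n_{b-1}$. Among the patterns with a given space $Y_{a-1}$, the number of possibilities for the records of layers $a,\dots,b$ satisfies each of the following bounds:*

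1. *It is $O(k^{\lfloor(m+n_b)/2\rfloor})$.*
2. *It is $O(k^{\lfloor m/2\rfloor})$ if $h_b(x_\sigma)$ is also given.*
3. *It is $O(k^{\lfloor(m+d_{b-1})/2\rfloor})$.*

**Proof** Consider the polyhedron
$$P=\big\{(z_{a-1},\dots,z_b):\ z_{a-1}\in Y_{a-1},\ \ z_{l,i}\ge g_{l,i,r}(z_{l-1})\text{ for }a\le l\le b\text{ and all }i,r\big\}.$$
It has $O(k)$ inequalities in a space of dimension $m+n_b$. It contains the point $p_\sigma=(h_{a-1},\dots,h_b)(x_\sigma)$. Let $F_\sigma$ be the smallest face containing this point.

The inequalities tight at $p_\sigma$ correspond to the selected pieces and the vanishing constraints. There are at most $N+n_0$ of them. Hence $F_\sigma$ determines the records up to $O(1)$ choices. The Upper Bound Theorem gives part 1. Applying it to the section of $P$ with $z_b$ fixed gives part 2.

For part 3, let $\Gamma$ be a minimal nonempty face of $F_\sigma$. It is an affine space, obtained by turning its tight inequalities into equations. Every point of $F_\sigma$ has the form $(h^\sigma_{a-1},\dots,h^\sigma_b)(x)$ with $x\in X_{a-1}$. By genericity, at most $N+n_0$ inequalities are tight on $\Gamma$. Thus $\Gamma$ lies in $O(1)$ faces, and it suffices to count the faces $\Gamma$.

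Eliminate $z_b$ from the equations of $\Gamma$. What remains are equations from layers $a,\dots,b-1$, and ties between two pieces of a unit of layer $b$. The equations of the first kind include those tight at $p_\sigma$, so they define a space of dimension at most $d_{b-1}$. At most $d_{b-1}$ of the ties are therefore needed to imply all the others. Let $S$ be the set of units involved in these ties.

Define $P_S$ by deleting from $P$ the variables and inequalities of the units of layer $b$ outside $S$. The projection of $\Gamma$ lies in $P_S$, and it is the solution set of the remaining equations of $\Gamma$. It is therefore a face of $P_S$. It determines $\Gamma$, because $z_b=f_b(z_{b-1})$ on $\Gamma$.

There are $O(1)$ sets $S$, and $P_S$ lies in dimension at most $m+d_{b-1}$. The Upper Bound Theorem gives part 3. ∎

#### B.2.3 Chaining the blocks

Let $v_l$ be the values of the fixed profile. Define the integers
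$$\alpha_l=\lfloor v_{l-1}\rfloor+d_{l-1},\qquad A_0=0,\qquad A_l=\min\{\alpha_l,\ A_{l-1}+n_l\}.$$

**Lemma 8.** *There are $O(k^{\lfloor v_L\rfloor})$ patterns. Moreover, for each $l$, there are $O(k^{A_l})$ patterns with a given $\sigma_{>l}$.*

**Proof** Call $l$ a *cut* if $l=0$, if layer $l$ is full, or if $v_l=\alpha_l$. The value at a cut is an integer.

Given $b\ge1$, let $a-1$ be the last cut before $b$, and define $m$ as in Lemma 7. Summing (2) gives $v_{b-1}=v_{a-1}+(m-d_{b-1})/2$. The two terms of (2) at layer $b$ are therefore
$$\alpha_b=v_{a-1}+\Big\lfloor\frac{m+d_{b-1}}2\Big\rfloor\qquad\text{and}\qquad v_{a-1}+\frac{m+n_b-d_b}2.\tag{3}$$
In particular, $v_b=v_{a-1}+\lfloor m/2\rfloor$ if layer $b$ is full.

Let $e$ be the last full layer before $b$, or $e=0$ if there is none. The space $Y_e$ is known in either case. We claim that the records of layers $e+1,\dots,b$ have

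- (a) $O(k^{\alpha_b-v_e})$ possibilities;
- (b) $O(k^{v_b-v_e})$ possibilities if layer $b$ is full and $\sigma_{>b}$ is given;
- (c) $O(k^{\lfloor v_L\rfloor-v_e})$ possibilities if $b=L$.

We argue by induction on $b$. The records of layers $e+1,\dots,a-1$ have $O(k^{v_{a-1}-v_e})$ possibilities. This is trivial if $a-1=e$. Otherwise $v_{a-1}=\alpha_{a-1}$, and it follows from (a). These records determine $Y_{a-1}$, so Lemma 7 applies. In view of (3), part 3 gives (a). Part 2 and Lemma 6 give (b). Parts 1 and 3 together give (c).

Apply (b) to the full layers one after another, going backwards. It follows that if $e$ is full or zero, there are $O(k^{v_e})$ patterns with a given $\sigma_{>e}$. With (c), this proves the first statement.

With (a), it shows that there are $O(k^{\alpha_l})$ patterns with a given $\sigma_{>l}$. Since layer $l$ has only $k^{n_l}$ selections of pieces, the second statement follows by induction on $l$. ∎

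For $1\le l<L$, the restriction $\sigma_{>l}$ has a nonempty cell in a generic tail. By the induction on $L$, it has $O(k^{E(n_l,\dots,n_L)})$ possibilities. The number of patterns is thus $O(k^\mu)$, where
$$\mu=\min\Big\{\lfloor v_L\rfloor,\ \ A_L,\ \ \min_{1\le l<L}\big(A_l+E(n_l,\dots,n_L)\big)\Big\}.$$
The last term is absent when $L=1$, so this also covers the start of the induction.

#### B.2.4 Reduction to admissible profiles

The following lemma completes the proof of Theorem 2.

**Lemma 9.** *For every profile, $\mu\le E(\mathbf n)$.*

**Proof** Consider the integer sequences $\delta_0\ge\dots\ge\delta_l=\delta\ge0$ with $\delta_i\le n_i$ and $\delta_{i-1}-\delta_i\le n_i$. Let $V_l(\delta)$ be the largest value that (2) assigns to layer $l$ for such a sequence, or $-\infty$ if there is none. Then $E(\mathbf n)=V_L(0)$.

For the given profile, put
$$\beta_l=v_l+\frac{d_l}2,\qquad D_l=\max\{d_l,\ 2(\beta_l-A_l)\},\qquad \varphi_l(\delta)=\min\Big\{A_l,\ \beta_l-\frac\delta2\Big\}.$$
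The numbers $D_l$ are integers, and (2) gives $\beta_l\le\beta_{l-1}+n_l/2$.

We also have $D_l\le D_{l-1}$. Indeed, if $A_l=\alpha_l$, then $A_l\ge v_l$ and $D_l=d_l$. Otherwise $2(\beta_l-A_l)\le2(\beta_{l-1}-A_{l-1})-n_l$.

We claim that if $D_i\le n_i$ for all $i<l$, then
$$V_l(0)\ge\lfloor\varphi_l(0)\rfloor,\qquad V_l(\delta)\ge\varphi_l(\delta)\quad\text{for }1\le\delta\le\min(D_l,n_l).\tag{4}$$
This holds for $l=0$, where $V_0=A_0=0$.

For $l\ge1$, take $0\le\delta\le\min(D_l,n_l)$, and put $\delta'=\min(D_{l-1},\delta+n_l)$. Then $0\le\delta'-\delta\le n_l$, and (4) applies to $y=V_{l-1}(\delta')$. Extend an optimal sequence for $y$ by $\delta$. The two terms of (2) become
$$s_1=\lfloor y\rfloor+\delta',\qquad s_2=y+\frac{n_l+\delta'-\delta}2.$$
There are three cases.

- Suppose $\delta'=0$. Then $D_{l-1}=d_{l-1}=0$ and $\varphi_{l-1}(0)=v_{l-1}$. Hence $y\ge\lfloor v_{l-1}\rfloor=\alpha_l\ge A_l$, and both terms are at least $A_l$.

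- Suppose $\delta'=D_{l-1}\ge1$. Then $y\ge\varphi_{l-1}(\delta')=\beta_{l-1}-\delta'/2$. Hence $s_2\ge\beta_l-\delta/2$. Since $\delta'\ge d_{l-1}$, we also have $s_1\ge\lfloor\beta_{l-1}+\delta'/2\rfloor\ge\alpha_l\ge A_l$.

- Suppose $\delta'=\delta+n_l$. Then
$$s_2=y+n_l\ge\min\Big\{A_{l-1}+n_l,\ \beta_{l-1}+\frac{n_l-\delta}2\Big\}\ge\varphi_l(\delta).$$
Moreover $s_1=\lfloor s_2\rfloor+\delta$. This is at least $s_2$ if $\delta\ge1$, and at least $\lfloor\varphi_l(0)\rfloor$ if $\delta=0$.

It remains to check the rounding when $\delta=n_l$. In that case $D_l\ge n_l$. Either $d_l=n_l$, so that $v_l$ is an integer and $\varphi_l(n_l)=\min(A_l,v_l)$, or $2(\beta_l-A_l)\ge n_l$, so that $\varphi_l(n_l)=A_l$. In both cases $\varphi_l(n_l)$ is an integer, and rounding preserves the inequality. This proves (4).

If $D_l\le n_l$ for all $l<L$, then (4) gives $E(\mathbf n)=V_L(0)\ge\min(A_L,\lfloor v_L\rfloor)\ge\mu$.

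Otherwise let $l<L$ be the first index with $D_l>n_l$. We have $l\ge1$, since $D_0=d_0$. As $2(\beta_l-A_l)>n_l$, (4) gives $V_l(\delta)\ge A_l$ for every $0\le\delta\le n_l$. Take an optimal admissible profile of the tail $(n_l,\dots,n_L)$, and append it to a sequence attaining $V_l(\delta)$, where $\delta$ is its first entry. The recursion (2) is monotone and commutes with the addition of integers. Hence $E(\mathbf n)\ge A_l+E(n_l,\dots,n_L)\ge\mu$. ∎

### B.3 Proof of Corollary 3: explicit exponents

**Proof** (i) Each step of (2) adds at most $d_{l-1}\le n_0$. So $v_L=Ln_0$ forces $d_l=n_0$ and $v_l=ln_0$ for all $l<L$. The second term of (2) then requires $n_l\ge2n_0$ for $1\le l<L$, and admissibility requires $n_L\ge n_0$. Conversely, under these conditions the profile $(n_0,\dots,n_0,0)$ has value $Ln_0$.

(ii) The first case follows from (i). For the others, use the first term of (2) at layer $L$ and the second term at all earlier layers. This gives
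$$v_L\le\Big\lfloor\frac{d_0+(L-1)w+d_{L-1}}2\Big\rfloor.\tag{5}$$
An admissible profile has $d_0\le m$ and $d_{L-1}\le\min(n_0,w)$.

If $w/2<n_0<w$, the profile $(n_0,\dots,n_0,0)$ attains the resulting bound. If $n_0\ge w$ and $w$ is even, the profile $(m,w,\dots,w,0)$ attains it.

Finally, let $n_0\ge w$ with $w\ge3$ odd. If $d_{L-1}\le w-1$, then (5) gives the stated upper bound. If $d_{L-1}=w$, the first $L-1$ layers are full, and since $L\ge3$,
$$v_L=\Big\lfloor\frac{d_0}2\Big\rfloor+(L-2)\frac{w-1}2+w\le\frac{Lw+m-1}2.$$
The stated value is attained by $(m,w-1,\dots,w-1,0)$ if $m<2w$, and by $(2w,w,w-1,\dots,w-1,0)$ if $m=2w$. ∎
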